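# Multipartite Monotones for the Communication Cost of Secure Sampling From Pairwise Setups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much public discussion $K\ge3$ parties need to sample a joint distribution with information-theoretic security against a passive $t$-adversary, when every pair is given, for free, an arbitrary and unlimited source of correlation, independent of the other pairs' sources. We introduce a multipartite monotone that bounds communication for all finite setups and targets. For $t=K-1$ it gives the exact rate region of every target consisting of independent private values and additive shares of a sum of their pairwise interactions. In particular, a multiplication triple costs exactly $2K(K-2)$ field elements, so the textbook protocol is optimal. With $h$ honest parties and sources on sets of $k$ parties, a triple costs $\Theta(K^2/(h^2k))$ elements, provided $hk\le K/2$ and the field has at least $15K$ elements. We also show that computing the AND of $K$ bits from pairwise sources, with $t=K-1$ and error at most $1/100$, takes $\Theta(K^2)$ bits.

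## I. Introduction

Consider $K$ parties who want additive shares of a multiplication triple $(x,y,xy)$, with $x$ and $y$ uniform and hidden from every proper coalition. Such triples suffice for secure computation of any circuit, at $O(K)$ field elements per multiplication [8]. A trusted dealer could hand them out. Without one, the usual starting point is correlation between *pairs* of parties, such as random oblivious transfer (OT). The standard way to assemble triples from pairwise correlations, which goes back to Goldreich, Micali and Wigderson (GMW) [7], [8], sends about $2K^2$ elements per triple. Is this quadratic cost necessary? One might hope to avoid it by block coding, by interaction, or by giving each pair something much richer than OT.

The monotones of Wolf and Wullschleger [2], their statistical versions [5], and the monotone regions of Prabhakaran and Prabhakaran [3], [4] and Banerjee [1] bound the *amount of setup* that a protocol consumes. They say nothing when the setup is free. Merging the parties into two groups does not help either, since a source between the groups may already contain the target. Harnik, Ishai and Kushilevitz [9] showed that in general every pair needs an OT when $t=K-1$, which is again a bound on the setup. Lower bounds on communication are known for three parties [12] and for gate-by-gate protocols [10], and Damgård, Larsen and Nielsen [11] proved an overhead linear in $K$. We know of no earlier bound that is superlinear in $K$ per multiplication with free pairwise setups. Under computational assumptions, "programmable" correlation generators avoid the quadratic cost per triple by letting a party reuse one value with all its partners [14].

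*Contributions.* We show that with information-theoretic security this reuse is forced and must be paid for. Privacy forces a party's output to be recoverable from *each* of its pairwise sources, given the other parties' views. These sources are independent, so making them agree costs communication. Theorem 1 expresses this as a monotone. It combines two objects whose relation is raised at the end of [1]: an axis intercept of the assisted residual information region, and the hypercontractivity ribbon in the form given by Beigi and Gohari [6]. The agreement step is related to converses for key generation and coordination with one omniscient speaker [13].

From the monotone we obtain an exact rate region for $t=K-1$ (Theorem 4). We also obtain a trade-off between communication, threshold and source size that is tight up to constants for $hk\le K/2$ over large fields (Theorem 6). For computation with inputs and $t=K-1$, we prove that GMW is asymptotically optimal for the inner product, including the constant (Theorem 7), and that every non-affine symmetric Boolean function needs $\Omega(K^2)$ bits (Corollary 9).

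## II. Preliminaries

All random variables (RVs) have finite alphabets, $\log$ is binary, and $\mathsf{TV}$ is total variation distance. The parties form a set $\mathcal A$ of size $K\ge3$, and $\bar S=\mathcal A\setminus S$. We write $h=K-t$. The total correlation of $U_1,\dots,U_r$ is $\sum_iH(U_i)-H(U_1\dots U_r)$.

*Protocols.* Party $a$ holds a setup RV $X_a$ and independent private coins $Z_a$. A protocol is a finite binary tree, and at each node a designated party broadcasts one bit. Let $F$ be the transcript and $L_S$ the number of bits sent by parties in $S$. The view of $S$ is $V_S=(X_S,Z_S,F)$, and each party's output is a function of its view.

A setup is *$k$-wise* ($k\ge2$) if it consists of independent sources $X^e=(X^e_a)_{a\in e}$, one for each $k$-set $e$, with $X_a=(X_a^e)_{e\ni a}$. The sources are otherwise arbitrary. *Pairwise* means $k=2$. Since one-time pads are free, our lower bounds also cover private channels with a fixed communication pattern.

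**Definition 1.** A sequence of protocols with setups $X^{(m)}$ and outputs $\hat Y=\hat Y_{\mathcal A}^m$ *samples $Y_{\mathcal A}$ $t$-privately* if
$$\epsilon\triangleq\mathsf{TV}(p_{\hat Y},p_Y^{\otimes m})\to0,\qquad \delta\triangleq\max_{|T|\le t}I(V_T;\hat Y_{\bar T}|\hat Y_T)=o(m).$$
It achieves rates $(R_a)$ if $\limsup_m \mathbb E L_a/m\le R_a$ for all $a$.

The converses hold under this weak requirement. All our sampling protocols have $\delta\to0$.

We use four standard facts.

**(P1)** The event that the protocol reaches a given node is an intersection of $K$ events, the $a$-th depending only on the setup, coins and input (if any) of party $a$.

**(P2)** $H(F|X_{\bar S}Z_{\bar S})\le\mathbb EL_S$. Indeed, given $(X_{\bar S},Z_{\bar S})$, the bits sent by $S$ form a prefix-free code for $F$.

**(P3)** Changing the law of $(U,W)$ by $\epsilon\le1/2$ in $\mathsf{TV}$ changes $H(U|W)$ by at most $\epsilon\log|\mathcal U|+h_2(\epsilon)$, where $h_2$ is the binary entropy [5, Lemma 1].

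**(P4)** Let $P_1,\dots,P_r$ be conditionally independent given $W$. Let weights $\lambda_J\ge0$ on sets $J\subseteq\{1,\dots,r\}$ satisfy $\sum_{J\ni j}\lambda_J\le1$ for each $j$. Then for every $U$,
$$\sum_J\lambda_JI(U;P_J|W)\le I(U;P_1\dots P_r|W).$$
To see this, put $i_j=I(UP_1\dots P_{j-1};P_j|W)$. By the chain rule and independence, $I(U;P_J|W)\le\sum_{j\in J}i_j$, with equality for the full set.

*Dependent parts.* For $B\subset\mathcal A$, let $D_B(X)$ be the conditional pmf $p_{X_B|X_{\bar B}}(\cdot|X_{\bar B})$, regarded as an RV [2]. It is a function of $X_{\bar B}$, and $X_B-D_B(X)-X_{\bar B}$ is a Markov chain. The quantity $H(D_B(X)|X_B)$ is an axis intercept of the two-party assisted residual information region [3].

## III. Main Contributions

### A. A Monotone That Counts Communication

Assume $2h\le K$. Fix a set $S$ of size $h$, and weights $\lambda_B\ge0$ indexed by the $h$-subsets $B$ of $\bar S$.

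**Definition 2.** With the supremum taken over all $U$ jointly distributed with $X_{\mathcal A}$,
$$G_{S,\lambda}(X)\triangleq\sup_U\Big[\sum_B\lambda_BI(U;D_B(X)|X_{\bar S})-I(U;X_S|X_{\bar S})\Big].$$

This is a conditional form of the dual functional of [6], applied to the dependent parts across several different cuts at once. The set $\{\lambda:G_{S,\lambda}(X)=0\}$ is the corresponding hypercontractivity ribbon.

**Theorem 1.** *If a sequence of protocols with arbitrary setups $X^{(m)}$ samples $Y$ $t$-privately, then*
$$\liminf_{m\to\infty}\frac{\mathbb EL_S+G_{S,\lambda}(X^{(m)})}{m}\ \ge\ G_{S,\lambda}(Y).$$

The proof uses an asymptotic form of the observation behind the dependent-part monotone of [2], [5]. Write $D_B(Y)=d_B(Y_{\bar B})$, extending $d_B$ arbitrarily outside the support. Let $\hat D_B=(d_B(\hat Y_{\bar B,i}))_{i\le m}$.

**Lemma 2.** *For $|B|=h$, we have $H(\hat D_B|D_B(X^{(m)}),F)=o(m)$.*

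*Proof.* Put $Q=(D_B(X^{(m)}),F)$, $W_i=\hat Y_{B,i}$, $O_i=\hat Y_{\bar B,i}$ and $Q_i=(Q,W^{i-1})$. Given $D_B(X^{(m)})$, the setups and coins of $B$ are independent of those of $\bar B$. By (P1) they remain so given $F$. Hence $W^m-Q-O^m$, and so $W_i-Q_i-O_i$.

Since $Q$ is a function of $V_{\bar B}$, privacy against $\bar B$ gives
$$H(W^m|Q)\ge H(W^m|V_{\bar B})\ge H(W^m|O^m)-\delta .$$
Therefore
$$\sum_iI(W_i;Q_i|O_i)=\sum_iH(W_i|O_i)-H(W^m|Q)\le\sum_iH(W_i|O_i)-H(W^m|O^m)+\delta,$$
which is $o(m)$ by (P3).

The $i$-th term on the left is the expected divergence of $p_{W_i|Q_i}$ from $p_{W_i|O_i}$. Correctness gives $\mathbb E\,\mathsf{TV}(p_{W_i|O_i},d_B(O_i))\le2\epsilon$. So by Pinsker's inequality, the average over $i$ of $\mathbb E\,\mathsf{TV}(p_{W_i|Q_i},d_B(O_i))$ tends to zero.

The range of $d_B$ is a fixed finite set. Rounding $p_{W_i|Q_i}$ to this set thus recovers $d_B(O_i)$ with vanishing average error, and Fano's inequality gives $\sum_iH(d_B(O_i)|Q_i)=o(m)$. Finally, $H(d_B(O_i)|Q_i)=H(d_B(O_i)|Q)$ because $W^{i-1}-Q-O_i$. ∎

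*Proof of Theorem 1.* Write $X=X^{(m)}$ and $V=V_{\bar S}$. Fix a channel $p_{U|Y_{\mathcal A}}$, and let $U^m$ be its memoryless output on input $\hat Y$. We substitute $\tilde U=(U^m,F,Z_{\bar S})$ in Definition 2. By (P2) and (P3),
$$\begin{aligned}I(\tilde U;X_S|X_{\bar S})&=I(F;X_S|X_{\bar S}Z_{\bar S})+I(U^m;X_S|V)\\&\le\mathbb EL_S+H(U^m|\hat Y_{\bar S})-H(U^m|\hat Y)\\&=\mathbb EL_S+mI(U;Y_S|Y_{\bar S})+o(m).\end{aligned}\tag{1}$$
For each $B$,
$$\begin{aligned}I(\tilde U;D_B(X)|X_{\bar S})&\ge H(U^m|V)-H(U^m|V,D_B(X))\\&\overset{(a)}\ge H(U^m|\hat Y_{\bar S})-\delta-H(U^m|\hat Y_{\bar S},\hat D_B)-H(\hat D_B|V,D_B(X))\\&\overset{(b)}=mI(U;D_B(Y)|Y_{\bar S})-o(m).\end{aligned}\tag{2}$$
Here (a) uses $I(U^m;V|\hat Y_{\bar S})\le I(\hat Y_S;V|\hat Y_{\bar S})\le\delta$, and (b) uses Lemma 2 and (P3). The $\lambda$-weighted sum of the left sides of (2), minus the left side of (1), is at most $G_{S,\lambda}(X)$. Divide by $m$, let $m\to\infty$, and optimize over $U$. ∎

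The theorem is useful for free setups because $G_{S,\lambda}$ can vanish on them however large they are.

**Proposition 3.** *(i) If $X$ is $k$-wise and $\sum_{B:B\cap e\ne\emptyset}\lambda_B\le1$ for every $k$-set $e$ that meets $S$, then $G_{S,\lambda}(X)=0$.*

*(ii) For $n$ i.i.d. copies of any setup, $G_{S,\lambda}(X^n)=nG_{S,\lambda}(X)$.*

*Proof.* (i) The pieces $P_e=X^e_{e\cap S}$ make up $X_S$ and are conditionally independent given $X_{\bar S}$. The RV $D_B(X)$ depends only on sources that meet $B$. It is therefore a function of $X_{\bar S}$ and the $P_e$ with $e\cap B\neq\emptyset$. Now (P4) gives $G_{S,\lambda}\le0$, and a constant $U$ gives equality.

(ii) Product choices of $U$ give "$\ge$". For "$\le$", note that $D_B(X^n)$ is equivalent to the sequence of dependent parts of the copies. Let $U_i$ consist of $U$, $X_S^{i-1}$ and all $X_{\bar S,j}$ with $j\ne i$. The chain rule gives
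$$I(U;X_S^n|X_{\bar S}^n)=\sum_iI(U_i;X_{S,i}|X_{\bar S,i}),$$
$$I(U;D_B(X^n)|X^n_{\bar S})\le\sum_iI(U_i;D_B(X_{\mathcal A,i})|X_{\bar S,i}).\qquad∎$$

Thus unlimited copies of any setup, even one shared by all $K$ parties, leave the bound $\sum_{a\in S}R_a\ge G_{S,\lambda}(Y)$ in force for every $\lambda$ in that setup's ribbon.

### B. Sampling From Pairwise and k-wise Setups

**Definition 3.** A target has *pairwise interactions* if $Y_a=(\xi_a,s_a)$, where the $\xi_a$ are independent and, given them, the $s_a$ are uniform in a finite abelian group subject to
$$\sum_as_a=\sum_{a<b}g_{ab}(\xi_a,\xi_b).$$
The functions $g_{ab}$ and the laws of the $\xi_a$ are arbitrary.

Put $g_{ba}(v,u)=g_{ab}(u,v)$, and fix a point $o_a$ in the support of each $\xi_a$. A party can absorb any function of $\xi_a$ into its share. We may therefore normalize so that $g_{ab}(\cdot,o_b)=g_{ab}(o_a,\cdot)=0$. Let $\xi_{a\to b}$ be the random function $g_{ab}(\xi_a,\cdot)$ on the support of $\xi_b$. It is the part of $\xi_a$ that interacts with party $b$.

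**Theorem 4 (Exact rate region).** *Let $Y$ have pairwise interactions and let $t=K-1$. Rates $(R_a)$ are achievable from pairwise setups if and only if, for every $a$,*
$$R_a\ \ge\ J_a\triangleq\sum_{b\ne a}H(\xi_{a\to b})-H\big((\xi_{a\to b})_{b\ne a}\big).$$
*One round of simultaneous messages suffices.*

*Proof of the converse.* Given $Y_{\bar b}$, the RV $\xi_b$ has its prior law and $s_b=\varphi(\xi_b)$, where $\varphi$ is $\sum_{c\ne b}\xi_{c\to b}$ plus a constant. So $D_b(Y)$ determines $\varphi-\varphi(o_b)=\sum_{c\neq b}\xi_{c\to b}$. Together with $Y_{\bar a}$, it determines $\xi_{a\to b}$.

Take $S=\{a\}$, all $\lambda_{\{b\}}=1$, and $U=(\xi_{a\to b})_{b\ne a}$. Since $U$ is independent of $Y_{\bar a}$, we get $I(U;D_b(Y)|Y_{\bar a})\ge H(\xi_{a\to b})$ and $I(U;Y_a|Y_{\bar a})=H(U)$. Hence $G_{S,\lambda}(Y)\ge J_a$. Apply Theorem 1 and Proposition 3(i). ∎

Achievability is proved in the Appendix. The theorem gives total correlation an operational meaning: a party pays the total correlation of the values that it uses with its different partners.

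A *triple* over $\mathbb F_q$ is the target $Y_a=(x_a,y_a,z_a)$, uniform subject to $\sum z_a=(\sum x_a)(\sum y_a)$. After party $a$ absorbs $x_ay_a$, we have $g_{ab}=x_ay_b+x_by_a$. Each $\xi_{a\to b}$ is then equivalent to $(x_a,y_a)$.

**Corollary 5.** *For $t=K-1$ and any finite field, triples are achievable from pairwise setups if and only if $R_a\ge2(K-2)\log q$ for all $a$. The least sum rate is $2K(K-2)\log q$.*

We next allow more honest parties and larger sources.

**Theorem 6.** *Let $k\ge2$ and $hk\le K$. The infimum $R^*$ of the sum rates for sampling triples $(K-h)$-privately from $k$-wise setups satisfies*
$$R^*\ \ge\ \frac{2K(K-hk)}{h^2(k-1)}\log q.\tag{3}$$
*(i) Equality holds if $h=1$ and some family of $k$-sets covers each pair of parties exactly once.*

*(ii) If $hk\le K/2$ and $q\ge15K$, then $R^*=\Theta\big(\frac{K^2}{h^2k}\log q\big)$, with absolute implied constants.*

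*Proof of (3).* Fix $S$, and take equal weights of total $\Lambda=(K-h)/(h(k-1))$. A $k$-set that meets $S$ has at most $k-1$ points in $\bar S$, so it meets at most a fraction $1/\Lambda$ of the sets $B$. Thus Proposition 3(i) applies.

Let $U=(\sum_Sx_a,\sum_Sy_a)$, which is uniform and independent of $Y_{\bar S}$. Let $x',y',z'$ be the sums of the shares over $\bar B$. Given $Y_{\bar B}$, the sums $x'',y''$ over $B$ are uniform, and
$$\sum_{b\in B}z_b=(x'+x'')(y'+y'')-z'.$$
So $D_B(Y)$ determines this function of $(x'',y'')$, and hence $(x',y')$. Together with $Y_{\bar S}$ it determines $U$. Theorem 1 now gives $\sum_{a\in S}R_a\ge2(\Lambda-1)\log q$. Averaging over $S$ yields (3). ∎

The protocols for (i) and (ii) are in the Appendix. For $k=2$, the protocol in (i) is the textbook one and needs only two random shared products per pair. Hence no pairwise correlation improves on random OT for binary triples at $t=K-1$. At the other extreme, (3) shows that for $t=K-1$ even $(K-1)$-wise setups require a positive rate.

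### C. Secure Computation From Pairwise Setups

Now party $a$ has an input $w_a$, and all parties want a Boolean value $f(w)$. We say that a protocol computes $f$ *with error $\epsilon$* if the following hold.

1. On every input $w$, each party outputs $f(w)$ with probability at least $1-\epsilon$.
2. If $w$ and $w'$ differ only at party $a$ and $f(w)=f(w')$, the two laws of $V_{\bar a}$ are within $\epsilon$ in $\mathsf{TV}$.

Simulation-based $(K-1)$-privacy with error $\epsilon/2$ implies both conditions.

Let $X_{ba}$ be party $b$'s half of the source that it shares with $a$. For $C=\mathcal A\setminus\{a,b\}$, put
$$Q_{ba}=(X_C,Z_C,X_{ba},F).$$
This RV is a function of $V_{\bar a}$, and also a function of $(V_{\bar b},X_{ba})$. Fix the inputs of $C$. As $C\neq\emptyset$, the RV $Q_{ba}$ determines the output of some party. Given $(X_C,Z_C,X_{ba})$, the pairs $(X_a,Z_a)$ and $(X_b,Z_b)$ are independent. So by (P1) there are nonnegative functions $\alpha,\beta$ with
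$$\Pr\nolimits_w[Q_{ba}=\omega]=\alpha_{w_a}(\omega)\,\beta_{w_b}(\omega).\tag{4}$$

**Theorem 7.** *Let $w_a=(x_a,y_a)\in\mathbb F_2^{2n}$ and $f(w)=\langle\sum_ax_a,\sum_ay_a\rangle$. In any protocol that computes $f$ from a pairwise setup with error $\epsilon\le1/17$, every party $b$ satisfies, on uniform inputs,*
$$\mathbb EL_b\ge(K-1)\big(2n(1-17\epsilon)-3\big).$$

GMW with precomputed OT has $L_b=2n(K-1)+1$. It is therefore optimal up to a factor tending to $1$ as $n\to\infty$ and $\epsilon\to0$. With a dealer, $2n+1$ bits per party suffice [8].

*Proof.* Fix the inputs of $\bar b$, and let $u=w_b$ be uniform. Put $s=\sum_cw_c$ and write $f(w)=\phi(s)$. Then $\phi(s+v)=\phi(s)+\phi(v)+[s,v]$ for a nondegenerate bilinear form $[\cdot,\cdot]$.

Fix $a\ne b$. For each $v\in\mathbb F_2^{2n}$, an observer of $Q_{ba}$ guesses that $\phi(s+v)=\phi(s)$ if and only if $\alpha_{w_a+v}(Q_{ba})\ge\frac12\alpha_{w_a}(Q_{ba})$. To bound the error, fix $u$. Let $P$ be the law of $Q_{ba}$, and $P_v$ its law when party $a$ uses $w_a+v$.

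- If $\phi(s+v)=\phi(s)$, then $\mathsf{TV}(P,P_v)\le\epsilon$. By (4), $P_v\le P/2$ wherever the guess is wrong. The error probability is thus at most $2\epsilon$.
- Otherwise correctness gives $\sum_\omega\min(P,P_v)\le2\epsilon$, while $P_v\ge P/2$ wherever the guess is wrong. The error probability is thus at most $4\epsilon$.

By Markov's inequality, with probability at least $1-16\epsilon$ fewer than a quarter of the guesses are wrong. Distinct linear forms differ at half of all points, so the guesses then determine $[s,\cdot]$, and hence $u$. Fano's inequality gives $H(u|V_{\bar b},X_{ba})\le32\epsilon n+1$.

By privacy, the law of $(u,V_{\bar b})$ is within $\epsilon$ of one in which the view depends on $u$ only through the bit $f(w)$. By (P3), $H(u|V_{\bar b})\ge2n-2\epsilon n-2$. So $I(u;X_{ba}|V_{\bar b})\ge2n(1-17\epsilon)-3$ for each $a\neq b$. On the other hand, (P4) and (P2) give
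$$\sum_{a\neq b}I(u;X_{ba}|V_{\bar b})\le\sum_{a\ne b}I(uFZ_{\bar b};X_{ba}|X_{\bar b})\le I(uFZ_{\bar b};X_b|X_{\bar b})\le\mathbb EL_b.$$
Averaging over the inputs of $\bar b$ finishes the proof. ∎

The quadratic cost already appears in a single evaluation on one-bit inputs. For $f:\{0,1\}^K\to\{0,1\}$, let $w^a$ be $w$ with bit $a$ flipped. Call a pair $\{a,b\}$ *odd at $w$* if $f(w)+f(w^a)+f(w^b)+f(w^{ab})$ is odd. Let $N_f(w)$ be the number of such pairs.

**Theorem 8.** *If a protocol computes $f$ from a pairwise setup with error $\epsilon\le1/100$, then on every input $w$ its expected length is at least $N_f(w)/36-K$.*

The proof is in the Appendix. It needs a further idea, because the output may itself reveal a party's input to the others, as AND does on the all-ones input. We stop the protocol just before this happens.

**Corollary 9.** *From pairwise setups, with $t=K-1$ and error at most $1/100$, every symmetric Boolean function other than the constants, parity and its negation needs $\Omega(K^2)$ bits. The cost of AND is $\Theta(K^2)$.*

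*Proof.* Such a function takes different values at some weights $j$ and $j+2$. At weight $j$ every pair of zeros is odd, and at weight $j+2$ every pair of ones is odd. So $N_f(w)\ge K^2/8$ for some $w$.

For the upper bound, multiply in one input at a time, as in GMW. Multiplying $j$ additive shares by the next party's bit takes $j$ precomputed OTs and $2j$ bits. The final shares are re-randomized with pairwise keys and opened. The total is $K^2$ bits. ∎

With a dealer, any Boolean function of $K$ bits can be computed with $2K$ broadcast bits, using one-time truth tables [15].

Our quadratic bounds are per multiplication or per evaluation. They do not give $\Omega(K^2)$ per gate when addition gates are counted too. We leave open the exact constant in Theorem 6 for $h>1$, and the rate region for targets with interactions of higher order.

## Appendix

### Proof of achievability in Theorem 4

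We use rejection sampling, as in [17]. Fix $\eta>0$ and put $N_a=\lceil2^{m(J_a+2\eta)}\rceil$. The value $g_{ab}(\xi_a,\xi_b)$ is determined by $(\xi_{a\to b},\xi_{b\to a})$, since equal rows and equal columns of a matrix meet in equal entries.

The source of $\{a,b\}$ gives party $a$ a list of $N_a$ independent samples of $\xi_{a\to b}^m$. Independently, it gives party $b$ a list of $N_b$ samples of $\xi_{b\to a}^m$. For every pair of list positions $(i,j)$, it also gives them fresh uniform additive shares of the corresponding $m$ values of $g_{ab}$.

Let $P$ be the law of $(\xi_{a\to b})_{b\ne a}$ and $\bar P$ the product of its marginals, so that $D(P\|\bar P)=J_a$. The $i$-th entries of party $a$'s lists together form a candidate $c\sim\bar P^m$. Put
$$r(c)=2^{-m(J_a+\eta)}P^m(c)/\bar P^m(c).$$
The party accepts $c$ with probability $r(c)$ if $r(c)\le1$, and rejects it otherwise. It broadcasts the first accepted position $i_a$, or a failure symbol. By the law of large numbers $P^m(r\le1)\to1$, so failure has vanishing probability. Given $i_a$, the accepted candidate has law $P^m(\cdot\,|\,r\le1)$, whatever $i_a$ is.

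Party $a$ then draws $\xi_a^m$ from its conditional law given the candidate. It lets $s_a^m$ be the sum over $b$ of its shares at $(i_a,i_b)$. If anyone fails, all parties output a default value.

The setups of a coalition $T$ are independent of the honest parties' lists. So given $V_T$ and no failure, the honest $\xi_a^m$ are independent, with fixed laws whose distance from the correct ones vanishes. The shares held by honest pairs make the honest $s_a^m$ uniform subject to the required sum. Taking $T=\emptyset$ proves correctness. In general, if $E$ is the indicator of failure, then $V_T-(\hat Y_T,E)-\hat Y_{\bar T}$, so $\delta\le H(E)\to0$. Finally, let $\eta\to0$ slowly with $m$. ∎

### Proof of Theorem 6(i)

Each party lies in $r=(K-1)/(k-1)$ sets of the family. The source of such a set $e$ gives each $a\in e$ a uniform pair $(u_a^e,v_a^e)$ and a uniform additive share of $\sum_{a\ne b\in e}u_a^ev_b^e$.

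Party $a$ adopts one of its pairs as $(x_a,y_a)$ and broadcasts its differences from the other $r-1$ pairs. This costs $2(K-k)/(k-1)$ elements per party, matching (3). Given the differences, $\sum_{a\neq b\in e}(x_ay_b-u^e_av^e_b)$ is a sum of terms each known to a member of $e$. So the members of $e$ obtain shares of $\sum_{a\ne b\in e}x_ay_b$. Party $a$ adds up these shares and $x_ay_a$ to get $z_a$.

Given any coalition's view, the honest $(x_a,y_a)$ are uniform. The honest $z_a$ are uniform subject to their sum, since any two honest parties share a source. ∎

### Proof of Theorem 6(ii)

For $hk\le K/2$, (3) gives $R^*\ge K^2\log q/(h^2k)$. The matching protocol combines known tools: committees [9], and packed sharing, OT combiners and Vandermonde extraction [16]. For related savings from packing with a dishonest majority, see [18].

*Multiplication in a committee.* Suppose at most $n$ parties hold inputs $(x_a,y_a)$. Split them into at most $g=\lceil n/\lfloor k/2\rfloor\rceil$ groups of size at most $\lfloor k/2\rfloor$. For each ordered pair of groups $(I,J)$, a source on $I\cup J$ provides uniform masks $u_a$ ($a\in I$) and $v_b$ ($b\in J$), with uniform additive shares of $(\sum u_a)(\sum v_b)$.

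The parties broadcast $x_a-u_a$ and $y_b-v_b$, and correct their shares locally. Summing over $(I,J)$ gives shares of $(\sum x_a)(\sum y_a)$ at a cost of at most $2ng$ elements. The honest masks are uniform given a coalition's setups, so its view is independent of the honest inputs.

*Choice of committees.* Form committees $E_1,\dots,E_{12K}$, each from $n=\lceil3K/h\rceil$ independent uniform draws of a party. A fixed $h$-set misses a committee with probability at most $e^{-3}<1/20$. By Hoeffding's inequality, it misses more than $3K$ committees with probability at most $e^{-0.96K}<2^{-K}$. So we can fix committees such that every $h$-set meets all but at most $3K$ of them.

*Protocol.* Choose distinct field elements $\alpha_1,\dots,\alpha_{12K},\beta_1,\dots,\beta_{3K}$. Let $\mathcal C$ be the space of arrays $u=(u_{j,a})_{j,\,a\in E_j}$ for which some polynomial $P_u$ of degree below $6K$ satisfies $\sum_{a}u_{j,a}=P_u(\alpha_j)$ for all $j$. This space has codimension $6K$. The entry $u_{j,a}$ is held by party $a$.

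1. Each party deals two uniform elements of $\mathcal C$. All but $6K$ entries of each are unconstrained and are taken from pairwise keys or the dealing party's coins. The rest are sent under one-time pads.
2. The parties locally apply an $h\times K$ Vandermonde matrix to the $K$ first arrays, and likewise to the $K$ second arrays. This gives $h$ pairs $(u,v)\in\mathcal C^2$.
3. For each pair, committee $E_j$ computes shares of $P_u(\alpha_j)P_v(\alpha_j)$ as above.
4. Since $\deg P_uP_v<12K$, interpolation locally gives additive shares of $P_u(\beta_i)$, $P_v(\beta_i)$ and their product. The parties add fresh sharings of zero made from pairwise keys.

*Privacy and correctness.* Let $|T|\le K-h$, and let $\mathcal C_T\subseteq\mathcal C$ consist of the arrays that vanish on the entries held by $T$. Given $V_T$ after step 1, the honestly dealt arrays are independent and uniform on cosets of $\mathcal C_T$. The honest columns of the Vandermonde matrix have rank $h$, so the same holds for the $2h$ arrays of step 2. Step 3 reveals nothing further.

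The map $u\mapsto(P_u(\beta_i))_i$ sends $\mathcal C_T$ onto $\mathbb F_q^{3K}$. Indeed, choose a polynomial of degree below $6K$ with prescribed values at the $\beta_i$ that vanishes at the at most $3K$ points $\alpha_j$ with $E_j\subseteq T$. Assign its value at each other $\alpha_j$ to an honest member of $E_j$.

Hence all the factors $P_u(\beta_i),P_v(\beta_i)$ are jointly uniform given $V_T$. After step 4 the honest shares are uniform subject to their sums. This is perfect privacy, and the case $T=\emptyset$ is perfect correctness.

*Cost.* The protocol produces $3Kh$ triples with at most $12K^2+24Khng$ elements. Per triple this is $4K/h+8ng=O(K^2/(h^2k))$, because $k\le K/(2h)$. ∎

### Proof of Theorem 8

Fix $w$. Call party $b$ *sensitive* if $f(w^b)\ne f(w)$.

*Step 1: A counting bound.* For each party $b$ we shall choose a randomized function $W$ of $V_{\bar b}$. Its value is either $\bot$ or $\omega=(o,\tau)$. Here $o$ is the value of $(X_{\bar b},Z_{\bar b})$, and $\tau$ is a node on the path $F$ that is a leaf or at which $b$ speaks.

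Let $P$ and $P'$ denote probabilities under $w$ and $w^b$. We shall also choose a measure $\nu\le\min(P_W,P'_W)$ on the values $\omega\neq\bot$. Let $\Delta_a(\omega)$ be the $\mathsf{TV}$ distance between the laws of $X_{ba}$ given $W=\omega$ under $P$ and $P'$. Put $\theta_{ba}=\sum_\omega\nu(\omega)\Delta_a(\omega)$. We claim that for any such choices,
$$\sum_{a\ne b}\theta_{ba}^2\le3\,\mathbb E_wL_b+2.\tag{5}$$

Given $o$, the RV $X_b=(X_{ba})_a$ has a product law $\mu_o$, the same under both inputs. Under either input, its law given $W=\omega$ is pointwise at most $\mu_o\,p(o)/\nu(\omega)$. Its divergence from $\mu_o$ is thus at most $\ln(p(o)/\nu(\omega))$ nats. Divergence from a product law is at least the sum of the marginal divergences. So Pinsker's inequality and the triangle inequality give
$$\sum_a\Delta_a(\omega)^2\le2\ln\frac{p(o)}{\nu(\omega)}.$$

Given $o$, the node $\tau$ is determined by the string of bits that $b$ has sent before it. Let $\ell(\omega)$ be the length of this string, and put $\kappa(\omega)=2^{-2\ell(\omega)-1}$. Then $\sum_\omega p(o)\kappa(\omega)\le1$. Writing $|\nu|$ for the total mass of $\nu$ and using $\ln x\le x-1$,
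$$\sum_\omega\nu\ln\frac{p(o)}{\nu}\le1-|\nu|+\sum_\omega\nu\,(2\ell+1)\ln2\le1+(2\ln2)\,\mathbb E_wL_b.$$
Since $\theta_{ba}^2\le\sum_\omega\nu\Delta_a^2$ and $4\ln2<3$, this proves (5).

*Step 2: Insensitive parties.* If $b$ is insensitive, take $W=V_{\bar b}$ and $\nu=\min(P_W,P_W')$. Privacy gives $|\nu|\ge1-\epsilon$. Let $\{a,b\}$ be odd, and let $\pi_v$ be the law of $Q_{ba}$ on input $v$. As $Q_{ba}$ is a function of $(W,X_{ba})$,
$$\mathsf{TV}(\pi_w,\pi_{w^b})\le\epsilon+\theta_{ba}.$$

We bound the left side from below. Oddness gives $f(w^a)\ne f(w^{ab})$. The left side is symmetric in $w$ and $w^b$, so we may assume $f(w^a)=f(w)\ne f(w^{ab})$. Then $\mathsf{TV}(\pi_w,\pi_{w^a})\le\epsilon$ by privacy. By (4) and correctness, as in the cut-and-paste argument of [19],
$$1-\mathsf{TV}(\pi_{w^a},\pi_{w^b})\le\sum\sqrt{\pi_{w^a}\pi_{w^b}}=\sum\sqrt{\pi_w\pi_{w^{ab}}}\le2\sqrt\epsilon .$$
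Hence
$$\theta_{ba}\ge1-2\sqrt\epsilon-2\epsilon\ge0.78.\tag{6}$$

*Step 3: Stopping times.* For each sensitive party $a$ we define a randomized stopping time, used only in the analysis. The randomization is a form of signal splitting [20].

Put $\Gamma_a=(X_{ca})_{c\ne a}$. Given $(X_{\bar a},Z_{\bar a})$, the law of $(X_a,Z_a)$ depends only on $\Gamma_a$. For a node $\tau$, let $\gamma(\tau)$ be the probability, given $\Gamma_a$, of party $a$'s event in (P1) when its input is $w_a$. Let $\gamma'(\tau)$ be the same for the flipped input, and put $d=\gamma'-\gamma/2$. Then $d=1/2$ at the root. If $a$ speaks at $\tau$, then $d(\tau)=d(\tau0)+d(\tau1)$. Bits sent by others leave $d$ unchanged.

Suppose the run has not stopped, $d(\tau)\ge0$, and $a$ speaks at $\tau$. If both children have $d\ge0$, do not stop. Otherwise, say $d(\tau0)<0$. Declare a stop *at $\tau$* with probability $1$ if the bit sent is $0$, and with probability $-d(\tau0)/d(\tau1)\le1$ if it is $1$. Thus $d\ge0$ along every run that has not stopped. Let $\sigma_a$ be the depth of the stopping node, or $\infty$ if there is none. Different parties' rules use independent auxiliary randomness.

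The values of $d$ at the two children, weighted by these stopping probabilities, sum to zero. The probability of no earlier stop depends only on $\Gamma_a$ and $\tau$. We therefore have the following property.

$(\ast)$ *For any inputs of the other parties and any value of $(X_{\bar a},Z_{\bar a})$, flipping $a$'s input away from $w_a$ exactly halves the probability of stopping at each node.*

This has two consequences. First, a view $V_{\bar a}$ with no stop has $d\geq0$, so it is at least half as likely under $w^a$ as under $w$. Under $w^a$, a given party other than $a$ outputs $f(w)$ with probability at most $\epsilon$. Under $w$, it fails to do so with probability at most $\epsilon$. Hence
$$\Pr\nolimits_w[\sigma_a=\infty]\le3\epsilon.\tag{7}$$

Second, suppose $b$ is also sensitive and $\{a,b\}$ is odd. Then $f(w^b)=f(w^{ab})$. As $\sigma_a$ is a randomized function of $V_{\bar a}$, privacy and $(\ast)$ give
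$$\Pr\nolimits_{w^b}[\sigma_a<\infty]\le2\epsilon.\tag{8}$$

*Step 4: Sensitive parties.* If $b$ is sensitive, let $W$ consist of $(X_{\bar b},Z_{\bar b})$ and $b$'s stopping node, with $W=\bot$ if $\sigma_b=\infty$. By $(\ast)$ we may take $\nu=P'_W=P_W/2$ on the values other than $\bot$.

Let $\{a,b\}$ be odd with both parties sensitive. The pair $(W,X_{ba})$ determines $\Gamma_a$ and the path up to depth $\sigma_b$. So the conditional probability of $\sigma_a<\sigma_b$ given this pair is a function with values in $[0,1]$, and it is the same function under $P$ and $P'$. Using it as a test in $\Delta_a(\omega)$, and then (8), we get
$$\theta_{ba}\ge\tfrac12P[\sigma_a<\sigma_b<\infty]-P'[\sigma_a<\sigma_b<\infty]\ge\tfrac12\Pr\nolimits_w[\sigma_a<\sigma_b<\infty]-2\epsilon .$$
Finite $\sigma_a$ and $\sigma_b$ are distinct, because each node has one speaker. Adding the same bound for $\theta_{ab}$ and using (7),
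$$\theta_{ab}+\theta_{ba}\ge\tfrac12(1-6\epsilon)-4\epsilon\ge0.43.\tag{9}$$

*Step 5: Summation.* By (6) or (9), every odd pair satisfies $\theta_{ab}^2+\theta_{ba}^2\ge1/12$. Summing (5) over $b$ gives $N_f(w)/12\le3\,\mathbb E_wL_{\mathcal A}+2K$, which proves the theorem. ∎
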